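# Stability of Optimal Solutions in Infinite Linear Programming with Bounded Coefficients: An $\mathcal L_\infty$ Rigidity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs on a real Banach space $X$ with a fixed objective, an arbitrary index set $T$, norm-bounded constraint coefficients, and right-hand side perturbations in $l_\infty(T)$. Let $N$ be the closed subspace parallel to the nominal optimal set. If the optimal set mapping is uniformly continuous around a nominal solution, we prove that it is Lipschitz-like there and that $X/N$ is an $\mathcal L_\infty$-space. Solutions need not be unique. Conversely, every $N$ with $X/N$ isomorphic to a $C(K)$ space occurs. In particular, no such program with a unique nominal solution is uniformly stable on an infinite-dimensional reflexive space, on $L_1[0,1]$, or on $C[0,1]\times L_2[0,1]$. The main tool is a structure theorem for subspaces of $C(K)$ that admit bounded one-sided truncation.

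**Key words.** infinite programming, optimal set mapping, Lipschitz-like property, Hoffman bounds, $\mathcal L_\infty$-spaces

**AMS subject classifications.** 90C34, 90C31, 49J53, 46B03

## 1. Introduction

We consider the parametric linear programs

$$\text{minimize }\ \langle c^*,x\rangle\quad\text{subject to }\ \langle a_t^*,x\rangle\le b_t+p_t,\quad t\in T, \tag{1.1}$$

where $x$ ranges over a real Banach space $X$ and $T$ is any set. The following assumptions are in force throughout.

- The objective $c^*\in X^*$ and the numbers $b_t$ are fixed.
- The coefficients $a_t^*\in X^*$ are fixed and *bounded*: $\|a_t^*\|\le M$ for some $M>0$.
- The parameter $p$ ranges over $l_\infty(T)$ with the supremum norm.

Let $\mathcal S(p)$ be the set of optimal solutions of (1.1).

For $c^*=0$ this is the feasible set. Cánovas, López, Mordukhovich, and Parra [6] proved that the feasible set mapping is Lipschitz-like exactly under the strong Slater condition, and they computed its exact Lipschitzian bound. Their results take the same form in every Banach space. Our goal is to determine whether *optimal* solutions can be robustly stable in similar generality. It turns out that a single stable program severely restricts the decision space. The terms used below are defined in section 2.

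**Theorem 1.1** (rigidity of stable programs). *Let $\bar x\in\mathcal S(0)$, and let $N$ be the closed linear span of $\mathcal S(0)-\bar x$. If $\mathcal S$ is uniformly continuous around $(0,\bar x)$, then the following hold.*

(i) *$\mathcal S$ is Lipschitz-like around $(0,\bar x)$.*

(ii) *$X/N$ is an $\mathcal L_\infty$-space. Its extension constant is bounded in terms of $M\operatorname{lip}\mathcal S(0,\bar x)$ alone.*

(iii) *If $N$ is finite-dimensional, in particular if $\mathcal S(0)=\{\bar x\}$, then $X$ is an $\mathcal L_\infty$-space. It contains an isomorphic copy of $c_0$ unless $\dim X<\infty$.*

*Conversely, let $N\subset X$ be a closed subspace such that $X/N$ is isomorphic to $C(K)$ for a compact space $K$. Then there is a program* (1.1) *for which $\mathcal S(0)=N$ and $\mathcal S$ is globally Lipschitz.*

For finite linear programs, $\mathcal S$ is always Lipschitz on its domain [17], and its exact global constant was found in [3]. For semi-infinite programs with continuous data, the Lipschitz-like property under canonical perturbations and its modulus were studied in [4, 5]. These works concern $X=\mathbb R^n$.

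The closest antecedent of (ii) that we know is Lindenstrauss's linearization of Lipschitz retractions [15]. If $\mathcal S$ is *single-valued* and Lipschitz near $0$, the reduction in section 3 exhibits $X$ as a Lipschitz retract of an $l_\infty$ space, and (ii) follows from his theorem. However, perturbed programs may have many solutions even when the nominal one has only one. In infinite dimensions, Lipschitz convex-valued mappings need not have Lipschitz selections [18], so this route is unavailable.

We show instead that stability forces a *truncation property* on a subspace of constraint functions, and that truncation produces $\mathcal L_\infty$ structure (Theorem 4.5). The second step is the main work. It is in the spirit of Kakutani's theorem on sublattices of $C(K)$ [11] and Glicksberg's theorem on function algebras with closed restrictions [8], but neither lattice operations nor multiplication are available. Its starting point is the relation between Hoffman's error bound [9] and circuits, which is familiar for finite matrices; see [7].

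Section 2 contains preliminaries. Section 3 reduces the problem to homogeneous programs. Section 4 treats subspaces admitting truncation. Section 5 proves Theorem 1.1 and derives consequences for classical spaces.

We write $\mathbb B$ for closed unit balls. Compact spaces are Hausdorff, and measures on them are regular Borel measures. A *$d$-isomorphism* is a linear isomorphism $u$ with $\|u\|\|u^{-1}\|\le d$.

## 2. Basic definitions and preliminaries

**Definition 2.1** (uniform and Lipschitzian stability). The mapping $\mathcal S$ is *uniformly continuous around* $(0,\bar x)$ if there is $r>0$ such that for each $\eta>0$ there is $\delta>0$ with

$$\mathcal S(p)\cap(\bar x+r\mathbb B)\subset\mathcal S(p')+\eta\mathbb B\quad\text{whenever } p,p'\in r\mathbb B,\ \|p-p'\|\le\delta. \tag{2.1}$$

It is *Lipschitz-like* with modulus $\ell$ if, for some $r>0$, the inclusion holds with $\eta=\ell\|p-p'\|$ for all $p,p'\in r\mathbb B$. The infimum of such $\ell$ is $\operatorname{lip}\mathcal S(0,\bar x)$. A mapping $\Sigma$ is *$L$-Lipschitz* if $\Sigma(q)\subset\Sigma(q')+L\|q-q'\|\mathbb B$ for all $q,q'$.

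Uniform continuity includes the Hölder-like property of every positive order.

A Banach space is an *$\mathcal L_\infty$-space* if, for some $d$, each finite-dimensional subspace lies in a subspace $d$-isomorphic to some $l_\infty^n$. Finite-dimensional spaces are included.

The *extension constant* $\lambda(X)$ is the infimum of all $\lambda\ge1$ with the following property: for finite-dimensional normed spaces $G\subset H$, every operator $u\colon G\to X$ extends to $H$ with norm at most $\lambda\|u\|$. We use these classical facts [14, 16].

- $X$ is an $\mathcal L_\infty$-space if and only if $\lambda(X)<\infty$.
- $\lambda(X)\le\lambda$ if and only if $X^{**}$ is $\lambda$-injective. This means that operators into $X^{**}$ have the extension property above for all Banach spaces $G\subset H$.
- $\lambda(C(K))=1$, and reflexive $\mathcal L_\infty$-spaces are finite-dimensional.

A $d$-isomorphism changes $\lambda$ by a factor of at most $d$.

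**Lemma 2.2** (permanence properties). *Let $\lambda\ge1$. All subspaces below are closed.*

(i) *If $\lambda(Y)\le\lambda$ and $\lambda(X/Y)\le\lambda$, then $\lambda(X)\le3\lambda^2$.*

(ii) *If $Y_1\subset Y_2\subset\cdots$ and $\lambda(X/Y_n)\le\lambda$ for all $n$, then $\lambda(X/Y)\le\lambda$ for $Y=\operatorname{cl}\bigcup_nY_n$.*

(iii) *Suppose that for every finite subset of $X^*$ and every $\varepsilon>0$ there is $Y\subset X$ with $\lambda(X/Y)\le\lambda$ such that the subset lies within $\varepsilon$ of $Y^\perp$. Then $\lambda(X)\le\lambda$.*

*Proof.* (i) There is a projection $P$ of $X^{**}$ onto $Y^{**}$ with $\|P\|\le\lambda$. The operator $I-P$ induces a right inverse $R$, of norm at most $1+\lambda$, to the quotient map $Q\colon X^{**}\to(X/Y)^{**}$. Write an operator into $X^{**}$ as $u=Pu+RQu$, and extend $Pu$ and $Qu$ separately.

(ii) Lift $u\colon G\to X/Y$ linearly to $X$. By Dini's theorem, the norms of the induced operators $G\to X/Y_n$ decrease to $\|u\|$. Extend one of them, with $n$ large, and pass to $X/Y$.

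(iii) There is a net of subspaces $V_i\subset X^*$ with $\lambda$-injective duals such that every $x^*\in X^*$ is a norm limit of elements $x_i^*\in V_i$. Let $G\subset H$, and let $u\colon G\to X^{**}$ have norm at most one. The bilinear form $\langle ug,x^*\rangle$ on $G\times V_i$ extends to a form $\beta_i$ on $H\times V_i$ of norm at most $\lambda$. The limit of $\beta_i(h,x_i^*)$ along an ultrafilter refining the order filter does not depend on the choice of $x_i^*$. It defines an extension $H\to X^{**}$ of norm at most $\lambda$. ∎

## 3. Reduction to homogeneous programs

Dividing the constraints and the parameters by $M$ multiplies Lipschitzian moduli by $M$. We therefore assume $M=1$ in the proofs. Put

$$\bar s_t:=b_t-\langle a_t^*,\bar x\rangle,\qquad T_\varepsilon:=\{t\in T\mid\bar s_t\le\varepsilon\}.$$

Define $A\colon X\to l_\infty(T_\varepsilon)$ by $(Ax)_t=\langle a_t^*,x\rangle$, and let

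$$\Sigma_\varepsilon(q):=\operatorname{argmin}\{\langle c^*,x\rangle\mid Ax\le q\},\qquad q\in l_\infty(T_\varepsilon).$$

We use the following *localization principle*. Suppose that two programs with the same objective differ only in constraints whose slack at $x$ is at least some $\theta>0$. Their feasible sets then coincide near $x$. By convexity, $x$ is optimal for one exactly when it is optimal for the other. In particular, $0\in\Sigma_\varepsilon(\bar s|_{T_\varepsilon})$, and hence $0\in\Sigma_\varepsilon(0)$.

**Theorem 3.1** (uniform continuity is Lipschitzian). *The following are equivalent.*

(i) *$\mathcal S$ is uniformly continuous around $(0,\bar x)$.*

(ii) *$\Sigma_\varepsilon$ is Lipschitz for some $\varepsilon>0$.*

(iii) *$\mathcal S$ is Lipschitz-like around $(0,\bar x)$.*

*If $L>\operatorname{lip}\mathcal S(0,\bar x)$, then $\Sigma_\varepsilon$ is $L$-Lipschitz for all small $\varepsilon>0$.*

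*Proof.* Assume (i). Fix $\varepsilon\le r/2$, and choose $\eta,\delta\in(0,\varepsilon/3]$ satisfying (2.1). Let $0\in\Sigma_\varepsilon(s)$ and $\|q\|\le\delta$. Define $p_t=\min\{s_t,\varepsilon\}-\bar s_t$ on $T_\varepsilon$, and extend $p$ and $q$ by zero. Then $\|p\|\le\varepsilon$, and $\bar x\in\mathcal S(p)$ by localization.

Hence $\bar x+h\in\mathcal S(p+q)$ for some $h$ with $\|h\|\le\eta$. At this point, the constraints with $t\notin T_\varepsilon$ or $s_t>\varepsilon$ have slack at least $\varepsilon/3$. Localization gives $h\in\Sigma_\varepsilon(s+q)$.

Now let $x\in\Sigma_\varepsilon(q_1)$ and $q_2\ne q_1$. Apply the preceding argument with

$$\tau=\delta/\|q_2-q_1\|,\qquad s=\tau(q_1-Ax),\qquad q=\tau(q_2-q_1).$$

It gives $x+h/\tau\in\Sigma_\varepsilon(q_2)$, so $\Sigma_\varepsilon$ is $(\eta/\delta)$-Lipschitz. If $L>\operatorname{lip}\mathcal S(0,\bar x)$, we may take $r$ and $\delta$ small and $\eta=L\delta$. This proves (ii) and the last assertion.

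For $(p,x)$ near $(0,\bar x)$, localization shows that $x\in\mathcal S(p)$ if and only if $x-\bar x\in\Sigma_\varepsilon((\bar s+p)|_{T_\varepsilon})$. Thus (ii) implies (iii), which implies (i). ∎

## 4. Structure of subspaces admitting truncation

In this section $\Omega$ is compact, $L\ge1$, and $m:=\lceil L\rceil+1$.

**Definition 4.1** (truncation and balanced sets). A linear subspace $Y\subset C(\Omega)$ *admits $L$-truncation* if for every $y\in Y$ there is $y'\in Y$ with

$$y'\ge\min\{y,1\},\qquad\|y'\|\le L. \tag{4.1}$$

For closed $K\subset\Omega$, let $\Delta(K)$ be the set of probability measures on $K$ that annihilate $Y$. The set $K$ is *balanced* if each of its points is an atom of a member of $\Delta(K)$. The extreme points of $\Delta(\Omega)$ are called *circuits*.

Each $\Delta(K)$ is a weak\* compact face of $\Delta(\Omega)$. An element of $Y$ that is nonnegative on a balanced set vanishes there. We write $Y|_K$ for the space of restrictions to $K$, $Y_K$ for the subspace of functions vanishing on $K$, and $e_t\in Y^*$ for evaluation at $t$.

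**Lemma 4.2** (circuits and restrictions). *Let $Y$ admit $L$-truncation, and let $K\subset\Omega$ be closed.*

(i) *Every circuit is supported by at most $m$ points, each of mass at least $1/m$. Every atom of a member of $\Delta(K)$ is an atom of a circuit in $\Delta(K)$.*

(ii) *If $K$ is balanced, then $Y|_K$ and $Y_K$ admit $L$-truncation. The inverse of the natural contraction $Y/Y_K\to Y|_K$ has norm at most $L$. In particular, $Y|_K$ is closed if $Y$ is.*

(iii) *If $K$ is balanced, every signed measure on $K$ annihilating $Y$ belongs to the linear span of $\Delta(K)$.*

*Proof.* (i) Let $w$ be a circuit, let $B$ be a Borel set with $w(B)>0$, and let $\rho$ be the restriction of $w$ to $\Omega\setminus B$. By extremality, every annihilating measure between $0$ and $w$ is a multiple of $w$. The only one between $0$ and $\rho$ is therefore zero. The minimax theorem gives

$$\inf_{y\in Y}\int(1-y)_+\,d\rho=\max_{0\le\varphi\le1}\ \inf_{y\in Y}\int\varphi(1-y)\,d\rho=0,$$

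where $\varphi\in L_\infty(\rho)$. Thus $\rho(\Omega)=\sup_y\int\min\{y,1\}\,d\rho$. On the other hand, (4.1) yields

$$\int\min\{y,1\}\,d\rho\le\int y'\,d\rho=-\int_By'\,dw\le Lw(B).$$

Hence $1-w(B)\le Lw(B)$, so $w(B)\ge1/m$. Applying this to disjoint neighborhoods of support points proves the first assertion. The second follows from Bauer's maximum principle for the upper semicontinuous affine function $w\mapsto w(\{t\})$ on $\Delta(K)$.

(ii) If $|y|\le1$ on $K$, then $y'-y\ge0$ on $K$, so $y'=y$ on $K$. This proves the norm estimate and shows that $y'\in Y_K$ whenever $y\in Y_K$. Truncation clearly passes to restrictions.

(iii) Consider the probability measures $\rho$ on $K$ such that $\rho\le mw$ for some $w\in\Delta(K)$. They form a weak\* compact convex set. By (i) it contains all Dirac measures, and hence all probability measures on $K$. So, for an annihilating signed measure $\nu$ on $K$, there is a positive annihilating measure $w\ge|\nu|$ on $K$. Write $\nu=(\nu+w)-w$. ∎

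Let $\mathcal C\subset\Omega^m$ be the compact set of tuples $(t_1,\dots,t_m)$ for which there are numbers $\alpha_i$ with

$$\sum_i\alpha_ie_{t_i}=0,\qquad\sum_i\alpha_i=1,\qquad\alpha_i\ge m^{-2}. \tag{4.2}$$

Repeated entries are allowed, so every circuit gives such a tuple. By Lemma 4.2(i), the entries of these tuples are exactly the atoms of members of $\Delta(\Omega)$. Consequently, *the set of all these atoms is closed and balanced*.

Our plan is to lower the dimensions of the spaces $\operatorname{span}\{e_{t_1},\dots,e_{t_m}\}$ by factoring out a simpler subfamily of tuples. For finite $\Omega$, a maximal independent subfamily would do. In general the subfamily must be compact, and we use an ordering to construct it.

Order the Cantor set $\{0,1\}^{\mathbb N}$ lexicographically. An *ordered cover* for $Y$ consists of a closed set $Z\subset\{0,1\}^{\mathbb N}$ and continuous maps $t_1,\dots,t_m\colon Z\to\Omega$ such that the *blocks* $C_z:=\{t_1(z),\dots,t_m(z)\}$ are balanced and cover $\Omega$. For $z\in Z$ and $D\subset Z$, put

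$$E_z:=\operatorname{span}\{e_t\mid t\in C_z\},\qquad E(D):=\sum_{d\in D}E_d,\qquad K(D):=\bigcup_{d\in D}C_d,$$

$$F_z(D):=E_z\cap E(\{d\in D\mid d<z\}),\qquad F_z:=F_z(Z).$$

The sums are algebraic. If $D$ is closed, then $K(D)$ is closed and balanced. The cover has *type $(r,k)$* if $\dim E_z\le r$ and $\dim F_z\le k$ for all $z$.

**Lemma 4.3** (dependence among blocks). *Let $Y$ admit $L$-truncation and have an ordered cover.*

(i) *For $z\in Z$ and $D\subset Z$, there is $D_0\subset D$ with at most $m^2$ elements such that $E_z\cap E(D)=E_z\cap E(D_0)$.*

(ii) *For $y^*\in Y^*$, the tuples $(d_1,\dots,d_n)$ with $y^*\in E(\{d_1,\dots,d_n\})$ form a closed subset of $Z^n$.*

(iii) *For closed $D\subset Z$ and $n\ge0$, the following functions are Borel:*

$$z\mapsto\dim F_z(D),\qquad(z,d_1,\dots,d_n)\mapsto\dim\big(E_z\cap E(D\cup\{d_1,\dots,d_n\})\big).$$

*Proof.* (i) Since $E_z$ is finite-dimensional, we may assume that $D$ is finite. Put $K=K(D)$ and $C=C_z$. By Lemma 4.2(iii), the space $W$ of annihilating measures on $K\cup C$ is spanned by circuits. Choose at most $|C\setminus K|$ circuits $w_i\in W$ whose restrictions to $C\setminus K$ span $W|_{C\setminus K}$.

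A functional $y^*\in E_z\cap E(D)$ is represented both by a measure $\nu$ on $C$ and by a measure on $K$. Hence $\nu|_{C\setminus K}\in W|_{C\setminus K}$. Subtracting a combination of the $w_i$ from $\nu$, we represent $y^*$ on the set

$$K\cap\Big(C\cup\bigcup_i\operatorname{supp}w_i\Big).$$

This set does not depend on $y^*$ and has at most $|C\cap K|+m|C\setminus K|\le m^2$ points. For each of them choose a block of $D$ containing it.

(ii) By Lemma 4.2(ii) and the Hahn–Banach theorem, the inclusion gives a representation

$$y^*=\sum_{i,j}\alpha_{ij}e_{t_i(d_j)},\qquad\sum_{i,j}|\alpha_{ij}|\le L\|y^*\|.$$

Such representations pass to the limit.

(iii) The rank of finitely many evaluations is a lower semicontinuous function of the points. The function $\dim(E_z\cap E(\{d_1,\dots,d_n\}))$ is a sum and difference of three such ranks. Its level sets are thus finite unions of locally closed sets, and so are $\sigma$-compact. The relation $d<z$ is open. By (i), the superlevel sets of both functions in (iii) are projections of $\sigma$-compact sets, hence Borel. ∎

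**Proposition 4.4** (induction on the type). *For $0\le k\le r\le m$ there is a constant $\Gamma(r,k)$, depending only on $r,k,L$, with the following property. If a closed subspace $Y\subset C(\Omega)$ admits $L$-truncation and has an ordered cover of type $(r,k)$, then $\lambda(Y)\le\Gamma(r,k)$.*

*Proof.* We use induction on $r$ and, for fixed $r$, on $k$.

*Step 1: A reduction.* It suffices to find $\Gamma'=\Gamma'(r,k,L)$ such that, for every finite positive measure $\pi$ on $Z$ and every $\varepsilon>0$, some closed $Z'\subset Z$ satisfies

$$\pi(Z\setminus Z')\le\varepsilon,\qquad\lambda(Y|_{K(Z')})\le\Gamma'. \tag{4.3}$$

Indeed, $Y$ embeds isometrically in $C(Z\times\{1,\dots,m\})$. Every functional on $Y$ therefore has the form $y\mapsto\sum_i\int y(t_i(z))\,d\nu_i(z)$. Given finitely many functionals, let $\pi$ be the sum of all the corresponding $|\nu_i|$. Restricting the integrals to $Z'$ shows that each functional lies within $\varepsilon$ of $(Y_{K(Z')})^\perp$. Lemmas 4.2(ii) and 2.2(iii) then give $\lambda(Y)\le L\Gamma'$.

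*Step 2: The case $k=0$.* Here the sum of the spaces $E_z$ is direct. In particular, $e_t=0$ if $t$ lies in blocks with two different indices. For $\varphi\in C(Z)$ and $y\in Y$, the formula

$$g(t_i(z)):=\varphi(z)\,y(t_i(z))$$

thus defines a function on $\Omega$. It is continuous because $Z\times\{1,\dots,m\}\to\Omega$ is a quotient map.

Group the atoms of a circuit $w$ according to blocks containing them. Directness of the sum implies that $\sum w(\{t\})e_t=0$ within each group, so $\int g\,dw=0$. By the Krein–Milman theorem and Lemma 4.2(iii), every measure annihilating $Y$ annihilates $g$. Hence $g\in Y$, and $Y$ is a $C(Z)$-module.

For $J\subset\{1,\dots,m\}$, let $Z_J$ consist of those $z$ for which $(e_{t_j(z)})_{j\in J}$ is a basis of $E_z$ in which every $e_{t_i(z)}$ has coefficients in $[-1,1]$. These sets are Borel. Choosing a basis of maximal determinant shows that they cover $Z$. Take disjoint compact sets $Z_J'\subset Z_J$ whose union $Z'$ satisfies $\pi(Z\setminus Z')\le\varepsilon$.

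Evaluation at the points $t_j(z)$, $j\in J$, maps $Y|_{K(Z')}$ $m$-isomorphically onto a closed subspace of the $l_\infty$-sum $\bigoplus_JC(Z_J';l_\infty^J)$. This subspace is a $C(Z')$-module, and it takes every value in $l_\infty^J$ at each $z\in Z_J'$. By partitions of unity it is dense, and so it is the whole sum. The sum is a $C(K)$ space, so (4.3) holds with $\Gamma'=m$.

*Step 3: Splitting the cover when $k\ge1$.* Partition the Cantor set into cylinders by fixing the first $n$ digits. Let $G_n$ be the set of $z\in Z$ such that $F_z$ lies in the span of the $E_d$ with $d$ in cylinders preceding that of $z$. These sets are Borel by Lemma 4.3(iii). They increase to $Z$, because each $F_z$ lies in the span of finitely many $E_d$ with $d<z$.

Fix $n$ large, and list the cylinders as $I_1<\dots<I_s$. Choose compact sets $Z_j\subset G_n\cap I_j$ with $\pi(Z\setminus\bigcup_jZ_j)\le\varepsilon/2$.

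We construct compact sets $B_j,H_j\subset Z_j$ successively. With $P_j:=B_1\cup\dots\cup B_j$ and $P_0=\emptyset$, they will satisfy:

(a) $\dim F_z(P_j)\le k-1$ for $z\in B_j$;

(b) for $z\in H_j$, either $z\in B_j$ or $E_z\cap E(P_j)\ne\{0\}$;

(c) $\pi(Z_j\setminus H_j)\le\varepsilon/(2s)$.

Given $P=P_{j-1}$, consider the Borel set

$$B^0:=\{z\in Z_j\mid\dim F_z(P\cup Z_j)\le k-1\}.$$

Since $F_z(P\cup Z_j)\subset F_z$ and $\dim F_z\le k$, we have

$$F_z(P\cup Z_j)=F_z\ne\{0\}\quad\text{for }z\in Z_j\setminus B^0. \tag{4.4}$$

We claim that

$$F_z\subset E(P\cup B^0)\quad\text{for all }z\in Z_j. \tag{4.5}$$

Fix $y^*\in F_z$. Adjoin to $Z_j$ an isolated least element $*$ with $E_*=\{0\}$. Consider the nonincreasing $m^2$-tuples $(d_i)$ in $Z_j\cup\{*\}$ for which $y^*\in E(P)+\sum_iE_{d_i}$. The constant tuple $z$ is one of them. They form a compact set by Lemma 4.3(i),(ii) and the compactness of $P$. Take the lexicographically least tuple, let $D$ be the set of its entries other than $*$, and write

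$$y^*=y_0^*+\sum_{d\in D}y_d^*,\qquad y_0^*\in E(P),\quad y_d^*\in E_d.$$

Put $V:=E(Z\cap(I_1\cup\dots\cup I_{j-1}))$. This space contains $y^*$, $y_0^*$, and all $F_d$ with $d\in Z_j$. Go through $D$ in decreasing order. If $y_{d'}^*\in V$ for all $d'>d$ in $D$, then the displayed equation puts $y_d^*$ in the span of the $E_{d''}$ with $d''<d$. Thus $y_d^*\in F_d\subset V$. This proves that $y_d^*\in F_d$ for every $d\in D$.

Suppose that some $d\in D$ is not in $B^0$. By (4.4), $y_d^*$ can be expressed using $P$ and elements of $Z_j$ smaller than $d$. Hence $y^*$ can be expressed using $P$, the elements of $D$ greater than $d$, and elements of $Z_j$ smaller than $d$. By Lemma 4.3(i), at most $m^2$ of these suffice. List those in $Z_j$ in decreasing order and pad the list with $*$. The resulting tuple is lexicographically smaller, a contradiction. So $D\subset B^0$, and (4.5) follows.

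Now consider the tuples $(z,d_1,\dots,d_{m^2})\in Z_j\times(B^0\cup\{*\})^{m^2}$ such that

$$z=d_1\qquad\text{or}\qquad E_z\cap\Big(E(P)+\sum_iE_{d_i}\Big)\ne\{0\}.$$

They form a Borel set, which projects onto $Z_j$ by (4.4), (4.5), and Lemma 4.3(i). The Jankov–von Neumann theorem [12, Theorem 18.1] gives a $\pi$-measurable selection $z\mapsto(d_i(z))$. By Lusin's theorem, it is continuous on a compact set $H_j$ satisfying (c). Let $B_j$ consist of the values $d_i(z)\ne *$ with $z\in H_j$. This is a compact subset of $B^0$, and (a) and (b) hold.

*Step 4: Completing the induction.* Put

$$B=P_s,\qquad Z'=B\cup H_1\cup\dots\cup H_s,\qquad Y'=Y|_{K(Z')}.$$

Then $\pi(Z\setminus Z')\le\varepsilon$. By Lemma 4.2(ii), both $Y'|_{K(B)}$ and $Y'_{K(B)}$ are closed and admit $L$-truncation.

For $z\in B_j$ we have $F_z(B)=F_z(P_j)$. By (a), $B$ is therefore an ordered cover of type $(r,k-1)$ for $Y'|_{K(B)}$.

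Restriction to $Y'_{K(B)}$ annihilates $E(B)$. By (b), it maps each $E_z$ with $z\in Z'$ onto a space of dimension at most $r-1$. Blocks remain balanced for a subspace. Hence $Z'$ is an ordered cover of type $(r-1,r-1)$ for $Y'_{K(B)}$.

Lemma 2.2(i) now gives (4.3) with

$$\Gamma'=3\max\{L\,\Gamma(r,k-1),\ \Gamma(r-1,r-1)\}^2.\qquad∎$$

**Theorem 4.5** (truncation forces $\mathcal L_\infty$ structure). *Let $Y\subset C(\Omega)$ be a closed subspace that admits $L$-truncation and for which $\Omega$ is balanced. Then $\lambda(Y)\le\Phi(L)$, where $\Phi(L)$ depends only on $L$. If $Y$ is infinite-dimensional, it contains an isomorphic copy of $c_0$.*

*Proof.* Let $G\subset Y$ be finite-dimensional. Choose a countable $\mathbb Q$-linear subspace of $Y$ that contains a basis of $G$ and a truncation (4.1) of each of its elements. Let $Y_1$ be its closure. For $y\in Y_1$ and $\theta,\eta>0$ there is then $y'\in Y_1$ with

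$$y'\ge\min\{y,\theta\}-\eta,\qquad\|y'\|\le L\theta. \tag{4.6}$$

Fix $y\in Y_1$, and put $q=\min\{y,1\}$ and $u_0=0$. Given $u_n\ge q-2^{-n}$, apply (4.6) to $y-u_n$ with $\theta=2^{-n}$ and $\eta=2^{-n-1}$, and add the result to $u_n$. This gives $u_{n+1}\ge q-2^{-n-1}$ with $\|u_{n+1}-u_n\|\le2^{-n}L$. Passing to the limit shows that $Y_1$ admits $2L$-truncation.

Replace $\Omega$ by its image in the weak\* unit ball of $Y_1^*$. This image is compact, metrizable, and balanced for $Y_1$. The corresponding set $\mathcal C$ from (4.2) is a continuous image of the Cantor set, so it provides an ordered cover. Proposition 4.4, with $2L$ in place of $L$, bounds $\lambda(Y_1)$ by a constant $\Phi(L)$. Since $G$ was arbitrary, $\lambda(Y)\le\Phi(L)$.

For the last assertion, return to $Y$ and its set $\mathcal C$. For closed $D\subset\mathcal C$, let $K(D)$ be the set of entries of its tuples. By Lemma 4.2(ii),

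$$Y_{K(D)}=\{0\}\quad\Longleftrightarrow\quad\|y\|\le L\max_{K(D)}|y|\ \text{ for all }y\in Y.$$

By compactness, this condition is preserved under intersections of chains. So there is a minimal closed $D$ satisfying it, and $Y$ embeds isomorphically in $C(D\times\{1,\dots,m\})$.

If $Y$ is infinite-dimensional, then $D$ is infinite and has pairwise disjoint nonempty open subsets $O_1,O_2,\dots$. Minimality gives nonzero functions $y_n\in Y_{K(D\setminus O_n)}$. Their images in $C(D\times\{1,\dots,m\})$ are disjointly supported, so they span a copy of $c_0$. ∎

## 5. Geometry of the decision space for stable programs

We identify $l_\infty(T_\varepsilon)$ with $C(\beta T_\varepsilon)$. Since $\beta T_\varepsilon$ is totally disconnected, the next theorem applies to the mappings $\Sigma_\varepsilon$.

**Theorem 5.1** (rigidity of homogeneous programs). *Let $\Omega$ be compact and totally disconnected, let $A\colon X\to C(\Omega)$ be linear with $\|A\|\le1$, and put*

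$$\Sigma(q)=\operatorname{argmin}\{\langle c^*,x\rangle\mid Ax\le q\}.$$

*Assume that $0\in\Sigma(0)$ and that $\Sigma$ is $L$-Lipschitz, where $L\ge1$. Let $N$ be the closed span of $\Sigma(0)$. Then*

$$\lambda(X/N)\le\Psi(L):=3\big(L\Phi(L)\big)^2.$$

*If $X/N$ is infinite-dimensional, it contains an isomorphic copy of $c_0$.*

*Proof.* Since $\Sigma(-1)\ne\emptyset$, there is $\widehat x$ with $A\widehat x\le-1$. Hence the multiplier set

$$\Lambda:=\{\mu\ge0\mid A^*\mu=-c^*\}$$

is weak\* compact, and the Slater condition holds for every $q$. By the Lagrange multiplier rule [1], a feasible $x$ belongs to $\Sigma(q)$ exactly when some $\mu\in\Lambda$ is carried by $\{Ax=q\}$. For closed $K\subset\Omega$, write $X_K:=\{x\mid Ax=0\text{ on }K\}$.

Fix a separable subspace $G\subset X$.

*Step 1: Interpolation on the support of a multiplier.* Let $U$ be a clopen set carrying a multiplier, let $f\in C(\Omega)$ satisfy $\|f\|\le1$, and let $\eta>0$. Put $s=(L+2)\chi_{\Omega\setminus U}$. Then $0\in\Sigma(s)$, so there is $x\in\Sigma(s+f)$ with $\|x\|\le L$. The active set of $x$ lies in $U\cap\{Ax=f\}$ and carries a multiplier. Therefore some clopen $U'\subset U$ carries a multiplier and satisfies $|Ax-f|\le\eta$ on $U'$.

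Starting from $U_0=\Omega$, repeat this step. We obtain decreasing clopen sets $U_n$ carrying multipliers, functions $f_n$, and points $x_n\in L\mathbb B$ with

$$|Ax_n-f_n|\le1/n\quad\text{on }U_n.$$

We take $f_n$ in the unit ball of the closed unital algebra $\mathcal A_n$ generated by $A(G)$ and $Ax_1,\dots,Ax_{n-1}$. By a diagonal enumeration, we arrange that each element of a countable dense subset of the unit ball of each $\mathcal A_j$ is used infinitely often. Let $\mathcal A=\operatorname{cl}\bigcup_n\mathcal A_n$.

By compactness, some $\mu\in\Lambda$ is carried by $\bigcap_nU_n$. Put $K=\operatorname{supp}\mu$. The algebra $\mathcal A|_K$ is closed and isometric to a space of continuous functions on a compact set. Its unit ball is the image of the unit ball of $\mathcal A$. The closed subspace

$$X_1:=\{x\in X\mid(Ax)|_K\in\mathcal A|_K\}$$

contains $G$, $X_K$, and all $x_n$. The functions $(Ax_n)|_K$ approximate every element of the unit ball of $\mathcal A|_K$. The successive approximation argument of the open mapping theorem gives

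$$X_1/X_K\ \text{ is $L$-isomorphic to }\ \mathcal A|_K. \tag{5.1}$$

*Step 2: Truncation in $X_K$.* Let $x\in X_K$, and put $s=\max\{Ax,0\}$ and $q=\max\{Ax,-1\}$. Both functions vanish on $K$, so the multiplier $\mu$ shows that $0\in\Sigma(s)$ and $x\in\Sigma(q)$. Since $\|s-q\|\le1$, there is $x'\in\Sigma(q)$ with $\|x'\|\le L$.

We have $\langle c^*,x'\rangle=\langle c^*,x\rangle=0$, and thus $\int Ax'\,d\mu=0$. As $Ax'\le0$ on $K$, it follows that $x'\in X_K$. Changing signs, we conclude that every $x\in X_K$ admits $x'\in X_K$ with

$$Ax'\ge\min\{Ax,1\},\qquad\|x'\|\le L. \tag{5.2}$$

Thus $Y:=A(X_K)$ admits $L$-truncation. Let $K_1$ be the set of atoms of positive measures annihilating $Y$. It contains $K$, and it is closed and balanced by the observation following (4.2).

If $x\in X_K$ and $|Ax|\le1$ on $K_1$, then $Ax'=Ax$ on $K_1$. Hence $X_K/X_{K_1}$ is $L$-isomorphic to $Y|_{K_1}$, which is therefore closed. Theorem 4.5 gives

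$$\lambda(X_K/X_{K_1})\le L\Phi(L). \tag{5.3}$$

*Step 3: $X_{K_1}=N$.* We have $\Sigma(0)=\{h\in X_K\mid Ah\le0\}$. Since $K_1$ is balanced, $N\subset X_{K_1}$.

If $x\in X_K$ and $Ax\le1$, then (5.2) gives $x-x'\in\Sigma(0)$. By homogeneity,

$$\operatorname{dist}(x;\Sigma(0))\le L\|(Ax)_+\|\quad\text{for }x\in X_K.$$

Let $x^*\in N^\perp$. On $X_K$, both $x^*$ and $-x^*$ are bounded above by $L\|x^*\|\,\|(Ax)_+\|$. By separation, there are positive measures $\rho_\pm$ with $A^*\rho_\pm=\pm x^*$ on $X_K$. Their sum annihilates $Y$. All circuits are carried by the closed set $K_1$, so the Krein–Milman theorem shows that $\rho_++\rho_-$ is carried by $K_1$. Thus $x^*$ vanishes on $X_{K_1}$, which proves $X_{K_1}\subset N$.

*Step 4: Conclusion.* By (5.1), (5.3), and Lemma 2.2(i), we have $\lambda(X_1/N)\le\Psi(L)$. Since $G$ was arbitrary, $\lambda(X/N)\le\Psi(L)$.

If $X/N$ is infinite-dimensional, choose $G$ with infinite-dimensional image in it. If $X_K/N$ is infinite-dimensional, it contains $c_0$ by Theorem 4.5. Otherwise it is complemented in $X_1/N$. Then $X_1/N$ contains a copy of the infinite-dimensional space $\mathcal A|_K$, and hence of $c_0$. ∎

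The converse in Theorem 1.1 rests on a classical problem of uniform approximation.

**Example 5.2** (stable programs on every $C(K)$). Fix $k_0\in K$, and put $Y=\{y\in C(K)\mid y(k_0)=0\}$. The space $Y\times\mathbb R$, with the maximum norm, is isomorphic to $C(K)$. With $T=K\times\{+,-\}$, consider

$$\text{minimize }\ r\quad\text{subject to }\ \pm y(k)-r\le p_{k,\pm},\quad k\in K.$$

Clearly $\mathcal S(0)=\{(0,0)\}$. The optimal value $v(p)$ is finite and $1$-Lipschitz.

Suppose that $y_1\in Y$ satisfies a system $\pm y\le q_\pm$, while $y_0\in Y$ violates it by at most $\delta$. Then

$$y_0+\max\{-\delta,\min\{y_1-y_0,\delta\}\}$$

belongs to $Y$, satisfies the system, and lies within $\delta$ of $y_0$.

Applying this correction successively at the levels $r=v(p)+2^{-n}$ produces a Cauchy sequence, so $\mathcal S(p)\ne\emptyset$. If $(y,v(p))\in\mathcal S(p)$, then $y$ violates the system for $p'$ at level $v(p')$ by at most $2\|p-p'\|$. One more correction shows that $\mathcal S$ is $2$-Lipschitz.

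*Proof of Theorem 1.1.* Assertion (i) is contained in Theorem 3.1. Normalize $M=1$, and fix $L>\max\{1,\operatorname{lip}\mathcal S(0,\bar x)\}$. Let $N_\varepsilon$ be the closed span of $\Sigma_\varepsilon(0)$. These subspaces increase as $\varepsilon\downarrow0$. For small $\varepsilon$, Theorems 3.1 and 5.1 give $\lambda(X/N_\varepsilon)\le\Psi(L)$. (If $T_\varepsilon=\emptyset$, then $c^*=0$ and $N_\varepsilon=X$.)

If $h\in\Sigma_\varepsilon(0)$, then $\bar x+\tau h\in\mathcal S(0)$ for small $\tau>0$. Thus $N_\varepsilon\subset N$. Conversely, for small $\varepsilon$,

$$\mathcal S(0)-\bar x\subset\Sigma_\varepsilon(\bar s|_{T_\varepsilon})\subset\Sigma_\varepsilon(0)+L\varepsilon\mathbb B.$$

Therefore $N=\operatorname{cl}\bigcup_\varepsilon N_\varepsilon$, and Lemma 2.2(ii) proves (ii).

If $N$ is finite-dimensional, then $N=N_\varepsilon$ for small $\varepsilon$, and $X$ is isomorphic to $N\times(X/N)$. So (iii) follows from Theorem 5.1.

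For the converse, compose the data of Example 5.2 with a bounded linear surjection $X\to Y\times\mathbb R$ whose kernel is $N$. The new optimal sets are the preimages of the old ones. By the open mapping theorem, they depend on $p$ in a Lipschitz way. ∎

**Corollary 5.3** (reflexive and Hilbert spaces). *Let $X$ be reflexive. A closed subspace $N$ arises from a program satisfying the hypothesis of Theorem 1.1 if and only if it has finite codimension. If $X$ is a Hilbert space, every such program satisfies*

$$\operatorname{codim}N\le10\max\{1,M\operatorname{lip}\mathcal S(0,\bar x)\}^2. \tag{5.4}$$

*Proof.* The first assertion follows from Theorem 1.1, since reflexive $\mathcal L_\infty$-spaces are finite-dimensional. The case $N=X$ is realized by $c^*=0$ and inactive constraints.

Since $N_\varepsilon\subset N$, it suffices to prove that $\operatorname{codim}N\le10L^2$ in Theorem 5.1. In its proof choose $G$ with $G+N=X$, so that $X_1=X$. Put $k=\operatorname{codim}X_K$ and $n=\dim(X_K/N)$.

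By (5.1), evaluation at $k$ points of $K$ gives functionals $x_1^*,\dots,x_k^*\in\mathbb B$ that attain every sign vector on $L\mathbb B$. Hence $k\le L\|\sum_i\pm x_i^*\|$ for all signs. Squaring and averaging gives $k\le L^2$.

Suppose that $n\ge1$. No nonzero element of $X_K/N$ is nonpositive on $K_1$. By Steinitz's theorem, there is $D\subset K_1$ with $|D|\le2n$ whose evaluations contain the origin of $(X_K/N)^*$ in the interior of their convex hull. The set $D$ is balanced, and its evaluations separate $X_K/N$. By (5.2), the polytope $\{x\in X_K/N\mid |Ax|\le1\text{ on }D\}$ lies in the ball of radius $L$.

The evaluation map into $\mathbb R^D$ has squared Hilbert–Schmidt norm at most $2n$, so it multiplies $n$-dimensional volumes by at most $2^{n/2}$. It maps the polytope onto a central section of $[-1,1]^D$, which has volume at least $2^n$ by Vaaler's theorem [19]. Therefore

$$2^{n/2}\le L^n\operatorname{vol}(\mathbb B_2^n)\le(2\pi eL^2/n)^{n/2}.$$

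Thus $k+n\le(1+\pi e)L^2<10L^2$. ∎

The exponent in (5.4) is optimal. Minimizing $-\sum_{i\le n}x_i$ on $l_2$ subject to $x_i\le p_i$, $i\le n$, gives $M=1$, $\operatorname{codim}N=n$, and $\operatorname{lip}\mathcal S(0,0)=\sqrt n$.

**Corollary 5.4** (instability in classical spaces). *Suppose that* (1.1) *has a unique nominal solution $\bar x$. Then $\mathcal S$ is not uniformly continuous around $(0,\bar x)$ in any of the following cases.*

(i) *$X$ is infinite-dimensional and contains no copy of $c_0$. This includes $L_p[0,1]$ and the Sobolev spaces $W^{k,p}$ for $1\le p<\infty$.*

(ii) *$X$ has a complemented infinite-dimensional reflexive subspace, as $C[0,1]\times L_2[0,1]$ does.*

(iii) *$X=C^k([0,1]^d)$ with $k\ge1$ and $d\ge2$.*

*Proof.* Apply Theorem 1.1(iii). In case (ii), note that finiteness of $\lambda$ passes to complemented subspaces. The spaces in (iii) are not $\mathcal L_\infty$-spaces [13]. ∎

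*Remark 5.5* (scope of the results). Boundedness of the coefficients cannot be omitted. In any Banach space, the constraints $k\langle u^*,x\rangle\le1+p_{k,u^*}$, with $k\in\mathbb N$ and $\|u^*\|\le1$, define the set $\{0\}$ whenever $\|p\|\le1$.

The theorem concerns stability *around* the nominal point and does not exclude calmness at that point. We also do not obtain a complete isomorphic classification of the spaces carrying a stable program with a unique nominal solution. This class contains all $C(K)$ spaces and is contained in the class of $\mathcal L_\infty$-spaces. The second inclusion is strict, because the $\mathcal L_\infty$-spaces of Bourgain and Delbaen [2] cont
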